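# SECOND-ORDER ANALYSIS BEYOND CONVEXITY: A DICHOTOMY FOR THE EXPANSIONS OF ALEXANDROV AND MIGNOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that a convex function has a quadratic expansion at a point exactly when its subgradient mapping has a linear expansion there. This paper determines when convexity can be weakened to a constraint $\nabla^2f\in F$, imposed in the viscosity sense on continuous functions of $n\ge2$ variables. Here $F$ is any closed set of symmetric matrices that contains $0$ and is stable under addition of positive semidefinite matrices. Only two things can happen. If all functions obeying the constraint are locally Lipschitz, then for each of them the two expansions hold at the same points, and they hold almost everywhere. The corresponding equivalence for semi-derivatives, at points of differentiability, persists too. Otherwise some Lipschitz function obeying the constraint has the quadratic expansion almost everywhere and the linear expansion nowhere. Explicit necessary and sufficient tests are given for cones, for semialgebraic sets, for rotation-invariant sets, and for lower bounds on the diagonal of the Hessian in terms of its largest eigenvalue.

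**Keywords:** Generalized second derivatives, Alexandrov's theorem, Mignot's theorem, viscosity subsolutions, separate convexity

**AMS Subject Classification:** 26B25, 49J52, 35D40

## 1. Introduction

A finite convex function $f$ on an open subset of $\mathbb R^n$ can be differentiated twice in two ways. By the theorem of Alexandrov [1], $f$ has a quadratic expansion almost everywhere. By the theorem of Mignot [2], its subgradient mapping $\partial f$ has a linear expansion almost everywhere. Rockafellar [3; Theorem 2.8] proved that the two expansions exist at exactly the same points, with the same symmetric matrix, and he extended the equivalence to semi-derivatives [3; Theorem 3.5].

Related results for convex functions are due to Bangert [4] and to Bianchi, Colesanti and Pucci [5]. There are versions in Banach spaces [6], in stratified groups [7], and for Moreau envelopes of prox-regular functions [8]. Alexandrov's theorem by itself is known to need much less than convexity. Chaudhuri and Trudinger [9] proved it for $k$-convex functions with $k>n/2$. Hirsch [10] recently proved it for rank-one convex and separately convex functions, by an argument that also differentiates the gradient almost everywhere; see Cassese [11] for further developments.

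We ask how much convexity the *equivalence* of the two expansions needs. The setting is that of the Dirichlet sets of Harvey and Lawson [12], in which the Hessian of a continuous function is required, in the viscosity sense, to lie in a fixed closed set $F$ that is stable under addition of positive semidefinite matrices. No convexity, homogeneity or symmetry of $F$ is assumed.

Call $F$ *regular* if all functions obeying this constraint are locally Lipschitz. Our main result, Theorem 2.1, says that this qualitative first-order property settles the second-order question. For regular $F$, the theorems of Alexandrov, Mignot and Rockafellar all hold. For every other $F$, there is a Lipschitz function obeying the constraint that has Alexandrov's expansion almost everywhere and Mignot's expansion at no point.

We then decide regularity explicitly for several families, always with $n\ge2$. A cone $F$ is regular if and only if it forces separate convexity in some basis. For an indication of the other results, let $\gamma\ge0$ be continuous and nondecreasing, and let $\lambda_+$ denote the positive part of the largest eigenvalue. Then
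$$\lambda_{\min}(\nabla^2f)\ge-\gamma\big(\lambda_+(\nabla^2f)\big)\ \text{ is a regular constraint}\iff\int_1^\infty\frac{\gamma(t)}t\,\frac{dt}t<\infty,$$
whereas
$$\min_i\frac{\partial^2f}{\partial x_i^2}\ge-\gamma\big(\lambda_+(\nabla^2f)\big)\ \text{ is a regular constraint}\iff\int_1^\infty\sqrt{\frac{\gamma(t)}t}\,\frac{dt}t<\infty.$$
In the irregular cases of these tests, the counterexample can be taken of class $\mathcal C^1$.

For separately convex functions, the positive half of the dichotomy is within easy reach of the known Lipschitz estimate [13] and of [10]. The contributions here are the treatment of arbitrary $F$, the converse, and the exact tests.

## 2. Taylor-like expansions under a constraint on the Hessian

Throughout, $n\ge2$, $\mathbb B$ and $U$ are the closed and open unit balls of $\mathbb R^n$, and $\preceq$ is the usual order on symmetric matrices. A *constraint* is a closed set $F$ of symmetric matrices such that $0\in F$ and
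$$A\in F,\quad A\preceq B\quad\Longrightarrow\quad B\in F.$$
The condition $0\in F$ is only a normalization, since translating $F$ amounts to adding a fixed quadratic to all functions.

A continuous function $f$ on an open set $O$ is *$F$-convex* if $\nabla^2\varphi(x)\in F$ whenever $\varphi$ is $\mathcal C^2$ near $x$ and $f-\varphi$ has a local maximum at $x$. A function is *semiconvex* if it becomes convex on adding a multiple of $|\cdot|^2$. We use the following standard facts [12], [14].

- **(P1)** $F$-convexity is a local property, and convex functions have it. It is preserved by translations, by the rescalings $f\mapsto\tau^{-2}f(\tau\,\cdot)$, by addition of convex $\mathcal C^2$ functions, by finite maxima, and by locally uniform limits.
- **(P2)** On any open ball whose closure lies in $O$, an $F$-convex function is a uniform limit of semiconvex $F$-convex functions, namely its sup-convolutions.
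- **(P3)** A locally $\mathcal C^{1,1}$ function whose Hessian lies in $F$ almost everywhere is $F$-convex.

For locally Lipschitz $f$, the set $\partial f(x)$ is Clarke's generalized gradient [15], the convex hull of all limits of gradients at points tending to $x$. For convex $f$ it is the usual subgradient set. The expansions to be compared are
$$f(x+w)=f(x)+\langle v,w\rangle+\tfrac12\langle Aw,w\rangle+o(|w|^2),\tag{2.1}$$
where $A$ is taken symmetric, and
$$\partial f(x+w)\subset v+Aw+o(|w|)\mathbb B,\tag{2.2}$$
where no symmetry is assumed. As above, $F$ is *regular* if every $F$-convex function is locally Lipschitz.

**Theorem 2.1.** *Let $F$ be a constraint.*

(a) *If $F$ is regular and $f$ is $F$-convex on $O$, then (2.1) and (2.2) hold at the same points $x$, with the same $v$ and $A$. The matrix $A$ is symmetric and belongs to $F$. Almost every $x\in O$ is such a point.*

(b) *If $F$ is not regular, there is a Lipschitz $F$-convex function on $U$ for which (2.1) holds almost everywhere and (2.2) holds nowhere.*

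When $F$ is the positive semidefinite cone, part (a) gives Theorems 2.1, 2.2 and 2.8 of [3].

The proof occupies this section and the next. It turns on one number attached to $F$. A *spike* is a pair $(b,M)$, where $M\ge1$ and $b$ is a semiconvex function on $\mathbb R^n$ with compact support in $U$, such that $b+M|\cdot|^2$ is $F$-convex. Put
$$\Lambda(F)=\sup\Big\{\frac{\operatorname{Lip}b}M\ \Big|\ (b,M)\text{ is a spike}\Big\},$$
and let $\Lambda^1(F)$ be the same supremum over spikes with $b\in\mathcal C^1$. We show here that $\Lambda(F)<\infty$ implies regularity and the conclusions of (a).

**Proposition 2.2.** *Suppose $\Lambda(F)<\infty$ and let $K=\max\{1,8\Lambda(F)\}$. Then $F$ is regular. Moreover, if $f$ is $F$-convex on $O$, $r>0$ and $y+r\mathbb B\subset O$, then for all $v\in\partial f(y)$ and $p\in\mathbb R^n$,*
$$|v-p|\le K\Big(r+\frac1r\max_{|z|\le r}\big[f(y+z)-f(y)-\langle p,z\rangle\big]\Big).\tag{2.3}$$

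**Proof.** Suppose first that $f$ is semiconvex near $y+r\mathbb B$ and differentiable at $y$. Set
$$u(z)=r^{-2}\big[f(y+rz)-f(y)-r\langle p,z\rangle\big],\qquad \mu=\max_{\mathbb B}u\ge0,$$
and let $M=8(1+\mu)$ and $q(z)=M|z|^2-M/8$. Then $q(0)<u(0)$, while $q>u$ for $\frac12\le|z|\le1$.

Let $b=\max\{u-q,0\}$ on $U$ and $b=0$ elsewhere. By (P1), $(b,M)$ is a spike. Since $\nabla b(0)=(\nabla f(y)-p)/r$, we get $|\nabla f(y)-p|\le rM\Lambda(F)$. This gives (2.3) for $v=\nabla f(y)$.

In general, let $L$ denote the right side of (2.3) and let $\eta>0$. Take approximations $f_k$ from (P2) on a slightly larger ball. There is a ball $V$ around $y$ such that, for large $k$ and all $y'\in V$, the right side of (2.3) for $f_k$ at $y'$ is at most $L+\eta$. By the first case, $f_k-\langle p,\cdot\rangle$ is $(L+\eta)$-Lipschitz on $V$. The same is then true of $f-\langle p,\cdot\rangle$, and both assertions follow. $\square$

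The next fact takes the place of the theorem on convergence of subgradients of convex functions that is used in [3].

**Corollary 2.3.** *Suppose $\Lambda(F)<\infty$. Let $F$-convex functions $f_k$ converge uniformly near $y$ to a function $f$ that is differentiable at $y$. If $y_k\to y$ and $v_k\in\partial f_k(y_k)$, then $v_k\to\nabla f(y)$. In particular, $\partial f(y)=\{\nabla f(y)\}$ wherever an $F$-convex function $f$ is differentiable.*

**Proof.** Apply (2.3) to $f_k$ at $y_k$ with $p=\nabla f(y)$. Let $k\to\infty$ and then $r\searrow0$. For the last assertion take $f_k=f$ and $y_k=y$. $\square$

Given $x$ and $v$, we will use the difference quotients
$$\varphi_\tau(w)=\frac{f(x+\tau w)-f(x)-\tau\langle v,w\rangle}{\tau^2},\qquad\partial\varphi_\tau(w)=\frac{\partial f(x+\tau w)-v}\tau.\tag{2.4}$$
By (P1), each $\varphi_\tau$ is $F$-convex when $f$ is.

**Theorem 2.4.** *Suppose $\Lambda(F)<\infty$ and $f$ is $F$-convex. At any point $x$, (2.1) holds if and only if (2.2) holds, with the same $v$ and $A$. The matrix $A$ is symmetric and lies in $F$.*

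**Proof.** Assume (2.1), and let $q$ be the quadratic polynomial that it provides. Fix $\varepsilon\in(0,1]$. For all small $w\ne0$ we have $|f-q|\le\varepsilon|w|^2$ on $x+2|w|\mathbb B$. Use (2.3) with
$$y=x+w,\qquad p=v+Aw,\qquad r=\sqrt\varepsilon\,|w|.$$
The maximum there is at most $(\frac12\|A\|+2)r^2$, so
$$\partial f(x+w)\subset v+Aw+K\big(3+\tfrac12\|A\|\big)\sqrt\varepsilon\,|w|\,\mathbb B.$$
The case $w=0$ is covered by Corollary 2.3. This proves (2.2).

The converse needs only Lipschitz continuity; compare [16; 13.2]. Under (2.2), the gradients $\nabla\varphi_\tau$ converge to $w\mapsto Aw$ in $L^\infty$ on every ball. As $\varphi_\tau(0)=0$, the functions $\varphi_\tau$ converge uniformly on balls to a function $\varphi$ with distributional gradient $Aw$. Distributional derivatives commute, so $A$ is symmetric and $\varphi(w)=\frac12\langle Aw,w\rangle$. The uniform convergence is (2.1). Finally, $\varphi$ is $F$-convex by (P1), so $A\in F$. $\square$

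For existence almost everywhere we follow the outline of Hirsch [10]: a paraboloid touching $f$ from above controls the gradient, and Stepanov's theorem then applies. Where he uses an estimate for uniformly elliptic equations, we measure the contact set directly from (2.3).

**Theorem 2.5.** *If $\Lambda(F)<\infty$ and $f$ is $F$-convex on $O$, then (2.2) holds almost everywhere in $O$.*

**Proof.** We claim first that if $M\ge1$ and
$$f(y)\le f(x)+\langle p,y-x\rangle+M|y-x|^2\quad\text{on }x+R\mathbb B\subset O,\tag{2.5}$$
then
$$\partial f(y)\subset p+36K^2M|y-x|\,\mathbb B\quad\text{when }|y-x|\le R/(12K).\tag{2.6}$$
We may assume $x=0$, $f(0)=0$ and $p=0$. Let $0<s\le R/2$. At any $y\in s\mathbb B$ with $f(y)\ge-Ms^2$, estimate (2.3) with $r=s$ gives $\partial f(y)\subset6KMs\,\mathbb B$.

If some $y\in s\mathbb B$ has $f(y)\le-Ms^2$, take one of least norm. Then $f$ is $6KMs$-Lipschitz on $|y|\mathbb B$, which forces $|y|\ge s/(6K)$. Hence $f(y)\ge-Ms^2$, and therefore $\partial f(y)\subset6KMs\,\mathbb B$, whenever $|y|\le s/(6K)$. Taking $s=6K|y|$, or letting $s\searrow0$ if $y=0$, proves (2.6).

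Let $G$ be the set of points $x$ at which (2.5) holds for some $p$, $M$ and $R$. Consider any ball $x_0+2R\mathbb B\subset O$. Put $\rho=R/(48K)$, and choose $M\ge1$ so that $M\rho^2$ exceeds the oscillation of $f$ on that ball. For $a\in x_0+\rho\mathbb B$, every maximizer $x$ of $f-M|\cdot-a|^2$ over the ball satisfies $|x-a|<\rho$. It therefore satisfies (2.5) with $p=2M(x-a)$.

These maximizers form a compact set $C\subset G\cap(x_0+2\rho\mathbb B)$. For two such pairs $(x,a)$ and $(x',a')$, (2.6) yields
$$|a-a'|\le(1+18K^2)|x-x'|.$$
Thus $x_0+\rho\mathbb B$ is the image of $C$ under a $(1+18K^2)$-Lipschitz mapping. Consequently $C$ fills at least a fixed positive fraction of $x_0+2R\mathbb B$, depending only on $n$ and $K$. The set $O\setminus G$ then has no point of outer density one in $O$, so it is negligible.

Choose any selection $S(y)\in\partial f(y)$. By (2.6), $|S(y)-S(x)|=O(|y-x|)$ at every $x\in G$. Stepanov's theorem [17; 3.1.9] says that a mapping is differentiable at almost all points where it has this property. By Corollary 2.3, $S=\nabla f$ wherever $\nabla f$ exists. At almost every $x$ we thus have $\nabla f(x+w)=v+Aw+o(|w|)$ on the domain of $\nabla f$. Passing to limits and convex hulls gives (2.2). $\square$

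## 3. Counterexamples based on spikes

We turn to the case $\Lambda(F)=\infty$. The plan is to insert steep spikes on finer and finer nets. Superposing sparse bumps is a familiar way to spoil differentiability, as in Kohn [18]. The difficulty here is to keep the constraint, because sums of $F$-convex functions need not be $F$-convex.

**Proposition 3.1.** *Suppose $\Lambda(F)=\infty$. For all $L,r>0$ there is a semiconvex function $c$ with compact support in $rU$ such that $\operatorname{Lip}c=L$ and $c+|\cdot|^2$ is $F$-convex. If $\Lambda^1(F)=\infty$, one can take $c\in\mathcal C^1$.*

**Proof.** Let $(b,M)$ be a spike. Let $\Gamma$ be the radial function with $\Gamma(0)=0$ whose radial derivative at radius $s$ is $2\max\{M\min(s,1),s\}$. It is convex and $\mathcal C^{1,1}$. It equals $M|x|^2$ on $U$, and it equals $|x|^2+c_0$ for $|x|\ge M$, with $c_0$ constant. By locality, $\Gamma+b$ is $F$-convex.

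The function $\tilde b=\Gamma+b-|\cdot|^2-c_0$ is semiconvex, is supported in $M\mathbb B$, and has $\operatorname{Lip}\tilde b\ge\operatorname{Lip}b-2M$. Put
$$c(x)=\rho^2\,\tilde b(x/\rho),\qquad\rho=L/\operatorname{Lip}\tilde b.$$
Then $\operatorname{Lip}c=L$, and $c+|\cdot|^2$ is $F$-convex. The support of $c$ lies in $\rho M\mathbb B$, and $\rho M<r$ once $\operatorname{Lip}b/M$ is large enough. $\square$

To make room for such a function, we must first turn a given function into a paraboloid near a point.

**Proposition 3.2.** *Let $f$ be semiconvex and $F$-convex on $U$, and let $Y$ be a finite set of points where $f$ is differentiable. Let $\lambda>0$, and let $r>0$ be such that the balls $y+r\mathbb B$, $y\in Y$, are disjoint and lie in $U$. Then there is a semiconvex $F$-convex function $h$ on $U$ such that:*

(a) *$h-f-\lambda|\cdot|^2$ is $\lambda$-Lipschitz and vanishes outside those balls;*

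(b) *$h-|\cdot|^2$ is affine near each $y\in Y$.*

*If $f\in\mathcal C^1$, then $h\in\mathcal C^1$.*

**Proof.** Let $\chi$ be smooth, compactly supported in $rU$, and equal to $1$ on $\frac r2\mathbb B$. Put $\kappa(x)=\eta\chi(x)\sqrt{|x|^2+s^2}$. We can fix $\eta>0$ so small that $\operatorname{Lip}\kappa\le\lambda/2$ and $\nabla^2\kappa\succeq-2\lambda I$ for all $s\in(0,1]$. Indeed, the square root is convex and $1$-Lipschitz, and it is bounded on $r\mathbb B$ uniformly in $s$, as are its second derivatives on $|x|\ge r/2$. By (P1),
$$h_0=f+\lambda|\cdot|^2+\sum_{y\in Y}\kappa(\cdot-y)$$
is semiconvex and $F$-convex.

Since $\nabla^2\kappa(0)=(\eta/s)I$, we can choose $s$, and then $\rho<r$, so that $h_0-2|\cdot|^2$ is convex on each ball $y+\rho\mathbb B$. Let $l_y$ be the affine function tangent to $h_0$ at $y$. The gradient of a convex function is continuous relative to its domain. After decreasing $\rho$, we therefore have $\rho\le\lambda/8$ and $|\nabla h_0-\nabla l_y|\le\lambda/4$ almost everywhere on $y+\rho\mathbb B$.

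On that ball, $h_0\ge l_y+2|\cdot-y|^2$. Put $q_y=l_y+|\cdot-y|^2+\rho^2/2$. Then $q_y-h_0$ equals $\rho^2/2$ at $y$ and is at most $-\rho^2/2$ on the boundary sphere. Choose a smooth convex function $\pi$ on $\mathbb R$ with $\pi(t)=\max\{t,0\}$ for $|t|\ge\rho^2/4$. Define
$$h=h_0+\pi(q_y-h_0)\ \text{ on }y+\rho\mathbb B,\qquad h=h_0\ \text{ elsewhere}.$$
The function $(a,b)\mapsto a+\pi(b-a)$ is convex and nondecreasing in each variable, so $h$ is convex on $y+\rho\mathbb B$. It equals $h_0$ near the boundary sphere and $q_y$ near $y$. Hence $h$ is semiconvex and $F$-convex, and (b) holds.

Finally, $\operatorname{Lip}(h-h_0)\le\lambda/4+2\rho\le\lambda/2$, which gives (a). Every step preserves the class $\mathcal C^1$. $\square$

**Theorem 3.3.** *If $\Lambda(F)=\infty$, then $F$ is not regular, and there is a Lipschitz $F$-convex function $f$ on $U$ with (2.1) almost everywhere and (2.2) nowhere. If $\Lambda^1(F)=\infty$, one can take $f\in\mathcal C^1$.*

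**Proof.** Take disjoint closed balls of radii at most $k^{-2}$ that converge to a point. In the $k$th ball place a translate of a function from Proposition 3.1 with $L=k$. The sum of these functions converges uniformly. On adding $|\cdot|^2$, we get an $F$-convex function that is not locally Lipschitz. Thus $F$ is not regular.

For the main construction let $\lambda_k=100^{-k}$ and $f_0=0$. Suppose $f_{k-1}$ is semiconvex and $F$-convex on $U$. Choose a finite set $Y_k$ of its points of differentiability such that every point of $U$ is within $\lambda_k^2$ of $Y_k$. Choose $R_k>0$ so that $Y_k+R_k\mathbb B$ has measure at most $2^{-k}$. Then choose
$$0<r_k\le\min\{R_k/2,\ R_k^2,\ \lambda_k^2\}$$
so that the balls $y+r_k\mathbb B$, $y\in Y_k$, are disjoint and lie in $U$.

Apply Proposition 3.2 to $f_{k-1}$, $Y_k$, $\lambda_k$ and $r_k$ to get $h$. For each $y\in Y_k$ take an open ball $V_y\subset y+r_k\mathbb B$ on which $h-|\cdot|^2$ is affine. From Proposition 3.1 take a translated function $c_y$ with compact support in $V_y$ and $\operatorname{Lip}c_y=\lambda_k$. By locality, $f_k=h+\sum_yc_y$ is semiconvex and $F$-convex. It has the form
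$$f_k=f_{k-1}+\lambda_k|\cdot|^2+e_k,$$
where $e_k$ vanishes outside $Y_k+r_k\mathbb B$, $\operatorname{Lip}e_k\le2\lambda_k$, and $|e_k|\le2\lambda_kr_k$.

Since $\operatorname{Lip}(f_k-f_{k-1})\le4\lambda_k$ on $U$, the functions $f_k$ converge uniformly to a Lipschitz $F$-convex function $f$, and $\operatorname{Lip}(f-f_k)\le\lambda_k/20$. If the functions $c_y$ are all $\mathcal C^1$, so are the $f_k$ and $f$.

To see that (2.2) fails everywhere, fix $x\in U$ and $k$. Some $V_y$ with $y\in Y_k$ lies in $x+2\lambda_k^2\mathbb B$. In $V_y$, the gradient of $c_y$ vanishes on a set of positive measure and has norm above $0.9\lambda_k$ on another. Choose $x'$ and $x''$ from these two sets, with $f$ and $f_k$ differentiable at both. Then
$$|\nabla f(x')-\nabla f(x'')|\ge0.9\lambda_k-4r_k-0.1\lambda_k\ge\lambda_k/2.$$
If (2.2) held at $x$, the left side would be $O(\lambda_k^2)$ as $k\to\infty$, which is impossible.

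On the other hand, by Alexandrov's theorem and the Borel–Cantelli lemma, almost every $x\in U$ has the following two properties. Every $f_k$ has an expansion (2.1) at $x$, and there is $k$ such that $\operatorname{dist}(x,Y_j)>R_j$ for all $j>k$.

For those $j$ we have $e_j(x+w)=0$ when $|w|\le R_j/2$, and otherwise
$$|e_j(x+w)|\le2\lambda_jR_j^2\le8\lambda_j|w|^2.$$
Dominated convergence gives $\sum_{j>k}e_j(x+w)=o(|w|^2)$. Since $f-f_k-\sum_{j>k}e_j$ is a quadratic function, $f$ has an expansion (2.1) at $x$. $\square$

**Proof of Theorem 2.1.** By Proposition 2.2 and Theorem 3.3, $F$ is regular if and only if $\Lambda(F)<\infty$. Part (a) now follows from Theorems 2.4 and 2.5, and part (b) from Theorem 3.3. $\square$

## 4. One-sided expansions

Let $f$ be locally Lipschitz and differentiable at $x$, and form the quotients (2.4) with $v=\nabla f(x)$. In the terminology of [3], $f$ is *twice semi-differentiable* at $x$ if, as $\tau\searrow0$, the functions $\varphi_\tau$ converge uniformly on bounded sets to a finite function $\varphi=\frac12d^2f(x)$. The mapping $\partial f$ is *almost semi-differentiable* at $x$ if the Painlevé–Kuratowski limit
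$$\lim_{\tau\searrow0,\ w'\to w}\frac{\partial f(x+\tau w')-v}\tau\tag{4.1}$$
exists and is nonempty for almost every $w$.

For convex functions, the equivalence of these properties is obtained in [3; Theorem 3.5] through maximal monotonicity. Regularity is enough for it.

**Theorem 4.1.** *Let $F$ be regular, and let $f$ be $F$-convex and differentiable at $x$. The following are equivalent:*

(a) *$\varphi_\tau(w)$ has a finite limit as $\tau\searrow0$ for all $w$ in a dense subset of $\mathbb R^n$;*

(b) *$f$ is twice semi-differentiable at $x$;*

(c) *$\partial f$ is almost semi-differentiable at $x$.*

*In that case $\varphi=\frac12d^2f(x)$ is $F$-convex, and the limit (4.1) equals $\{\nabla\varphi(w)\}$ at every $w$ where $\varphi$ is differentiable.*

**Proof.** Assume (b). By (P1), $\varphi$ is $F$-convex, hence locally Lipschitz and differentiable almost everywhere. Corollary 2.3 gives the last assertion, and with it (c).

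Assume (c), and let $z$ belong to the limit (4.1) at $w$. Given $\varepsilon>0$, there is $\delta>0$ such that $\operatorname{dist}(z,\partial\varphi_\tau(w'))\le\varepsilon$ for $\tau<\delta$ and $|w'-w|<\delta$. By Corollary 2.3, $|\nabla\varphi_\tau(w')-z|\le\varepsilon$ at all such $w'$ where the gradient exists. Hence $\partial\varphi_\tau(w)\subset z+\varepsilon\mathbb B$, that is,
$$\partial f(x+\tau w)\subset v+\tau z+\tau\varepsilon\mathbb B\quad\text{for }0<\tau<\delta.$$
The derivative of the Lipschitz function $t\mapsto f(x+tw)$ lies in $\langle\partial f(x+tw),w\rangle$ wherever it exists. Integration gives $|\varphi_\tau(w)-\frac12\langle z,w\rangle|\le\frac12\varepsilon|w|$ for $\tau<\delta$. This proves (a).

Assume (a), and normalize to $x=0$, $f(0)=0$ and $v=0$. For a small $\tau_0$, the function
$$m(\tau)=\tau^{-2}\max_{\tau\mathbb B}|f|$$
is continuous on $(0,\tau_0]$. We claim that it is bounded. If not, let $\tau_k$ maximize $m$ over $[\tau_0/k,\tau_0]$. Then $m_k=m(\tau_k)\to\infty$ and $\tau_k\to0$. For large $k$, the functions $\psi_k=\varphi_{\tau_k}/m_k$ satisfy
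$$\max_{\mathbb B}|\psi_k|=1,\qquad\max_{3\mathbb B}|\psi_k|\le9.$$
By (2.3) with $p=0$ and $r=1$, the function $\varphi_{\tau_k}$ is $K(1+18m_k)$-Lipschitz on $2\mathbb B$. So the $\psi_k$ are equi-Lipschitz there. By (a) they tend to zero on a dense set, hence uniformly on $\mathbb B$. This is a contradiction.

Thus on each ball the functions $\varphi_\tau$ are uniformly bounded for small $\tau$, and by (2.3) they are equi-Lipschitz. Their convergence on a dense set now implies (b). $\square$

The function in Theorem 2.1(b) shows that the linear case of the theory already breaks down without regularity. We note also that for convex $f$, formula (3.8) of [3] identifies the outer limit in (4.1) at every $w$. For general $F$ we assert the identification only where $\varphi$ is differentiable.

## 5. Tests for regularity based on characteristic functions

It remains to tell from $F$ which half of Theorem 2.1 applies. For a unit vector $e$, let $P_e$ be the orthogonal projection onto $\mathbb Re$ and let $Q_e=I-P_e$. For $t\ge0$ put
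$$g_e(t)=\sup\{s\ge0\mid tQ_e-sP_e\in F\}\in[0,\infty].$$
This function is nondecreasing, and $tQ_e-sP_e\in F$ exactly when $s\le g_e(t)$.

The functions $\overline g=\sup_eg_e$ and $\underline g=\inf_eg_e$ are the characteristic functions of Harvey and Lawson [19], who related their behavior near $t=0$ to the strong maximum principle. Our question depends on behavior near $t=\infty$.

Regularity will be proved by comparison with barriers, in the spirit of Ishii and Lions [20]. Irregularity will be proved by cutting off functions that have large gradients.

**Proposition 5.1.** (a) *Suppose $\Phi$ is $\mathcal C^2$ on a punctured ball around $0$, where $\nabla^2\Phi(z)\notin F$ and $c|z|\le\Phi(z)\le C|z|$ with $c>0$. Then $F$ is regular.*

(b) *Suppose there is $C_0$ with the following property. For every $N\ge1$ there are $T\ge1$ and a locally $\mathcal C^{1,1}$ function $u$ on $U$ such that $Tu$ is $F$-convex, $|\nabla u|\ge N$ somewhere in $\frac12\mathbb B$, and*
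$$|u|+|\nabla u|\le C_0,\qquad\nabla^2u\succeq-C_0I\qquad\text{a.e. on }\tfrac12<|x|<1.\tag{5.1}$$
*Then $\Lambda^1(F)=\infty$.*

**Proof.** (a) Let $f$ be $F$-convex near $x+2R\mathbb B$. Put $\Phi_\lambda(z)=\lambda^2\Phi(z/\lambda)$ and $\Phi_\lambda(0)=0$. Take $\lambda$ so large that $\Phi_\lambda$ is defined on $R\mathbb B$ and $c\lambda R$ exceeds the oscillation of $f$ on $x+2R\mathbb B$.

For $y\in x+R\mathbb B$, the function $z\mapsto f(y+z)-f(y)-\Phi_\lambda(z)$ is negative when $|z|=R$. It has no local maximum in $0<|z|<R$, since $\nabla^2\Phi_\lambda\notin F$ there. Its maximum over $R\mathbb B$ is therefore attained at $0$. Hence $f(y+z)-f(y)\le C\lambda|z|$, and $f$ is Lipschitz near $x$.

(b) Fix a smooth $\chi$ with compact support in $U$, $0\le\chi\le1$, and $\chi=1$ on $\frac34U$. By (5.1) there is $C_1\ge1$, independent of $N$, such that $\chi u+C_1|\cdot|^2$ is locally convex on $|x|>\frac12$. By (P1), $(T\chi u,TC_1)$ is a $\mathcal C^1$ spike. Thus $\Lambda^1(F)\ge N/C_1$. $\square$

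To round off vertices we use the function $\nu_\rho$ given by $\nu_\rho(r)=r$ for $r\ge\rho$ and $\nu_\rho(r)=(r^2+\rho^2)/(2\rho)$ for $0\le r\le\rho$. The function $\nu_\rho(|x|)$ is convex and $\mathcal C^{1,1}$.

**Theorem 5.2.** *If $\int_1^\infty\overline g(t)t^{-2}dt<\infty$, then $F$ is regular. If $\int_1^\infty\underline g(t)t^{-2}dt=\infty$, then $\Lambda^1(F)=\infty$. In particular, a rotation-invariant constraint, for which $g_e=g$ does not depend on $e$, is regular if and only if*
$$\int_1^\infty\frac{g(t)}{t^2}\,dt<\infty.$$

**Proof.** We integrate the radial equation of [19]. Let $\gamma\ge0$ be continuous on $[1,\infty)$ with $\int_1^\infty\gamma(t)t^{-2}dt<\infty$, and put
$$p(t)=\exp\int_1^t\frac{\gamma(s)\,ds}{s(s+\gamma(s))},\qquad r(t)=\frac{p(t)}t.$$
Then $p$ is bounded and $r'/r=-1/(t+\gamma)$, so $r$ decreases from $1$ to $0$. Define $\phi$ on $[0,1]$ by $\phi(0)=0$ and $\phi'(r(t))=p(t)$. At $r=r(t)$ we have $\phi'/r=t$ and $\phi''=p'/r'=-\gamma(t)$. So $\Phi(z)=\phi(|z|)$ satisfies $|z|\le\Phi(z)\le p(\infty)|z|$ and
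$$\nabla^2\Phi(z)=tQ_\omega-\gamma(t)P_\omega\quad\text{when }z=r(t)\omega,\ |\omega|=1.\tag{5.2}$$

Under the first hypothesis take $\gamma(t)=1+t^{-1}\int_t^{2t}\overline g$. Then $\overline g(t)<\gamma(t)\le1+\overline g(2t)$, and Proposition 5.1(a) applies.

Under the second hypothesis let $g_0(t)=\min\{\underline g(t),t/2\}$. This is nondecreasing, and $\int_1^\infty g_0(t)t^{-2}dt=\infty$. Indeed, either $g_0=\underline g$ for large $t$, or $g_0(t_j)=t_j/2$ along a sequence $t_j\to\infty$, in which case each interval $[t_j,2t_j]$ contributes at least $\frac14$. We can therefore choose a continuous, compactly supported $\gamma$ with $0\le\gamma\le g_0$ for which $p(\infty)$ is as large as we wish.

The matrices (5.2) now lie in $F$. Near the origin $\Phi=p(\infty)|z|$, and replacing $|z|$ there by $\nu_\rho(|z|)$ with small $\rho$ gives an $F$-convex, locally $\mathcal C^{1,1}$ function $u$. Its gradient has norm $p(\infty)$ somewhere in $\frac12\mathbb B$.

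From $\gamma\le t/2$ we get $p\le t^{1/3}$, hence $r\le t^{-2/3}$ and $\phi'(r)\le r^{-1/2}$. So $\phi\le2$, and $t<3$ when $r>\frac12$. Thus (5.1) holds with an absolute constant, and Proposition 5.1(b) applies with $T=1$. $\square$

Information in only $n$ directions can also suffice, at the price of a square root.

**Theorem 5.3.** *Suppose there is a basis of unit vectors $e_1,\dots,e_n$, not necessarily orthogonal, such that*
$$\int_1^\infty\frac{\sqrt{g_{e_i}(t)}}{t^{3/2}}\,dt<\infty\quad\text{for }i=1,\dots,n.$$
*Then $F$ is regular.*

**Proof.** The barrier will be an $\ell^1$ norm whose edges are rounded at a variable width, minus a small radial term.

Let $g=1+\max_ig_{e_i}$. Put $a(s)=\sqrt{g(\exp s)/\exp s}$ for $s\ge0$, and $a(s)=0$ for $s<0$. Then $a$ is integrable, and $a(s')\ge\exp(-\frac12)a(s)$ for $s\le s'\le s+1$. Define
$$\sigma(t)=2\int_{\mathbb R}a(s)\operatorname{sech}\frac{\log t-s}4\,ds.$$
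This function is smooth, positive and bounded, and $\int_0^\infty\sigma(t)\,dt/t<\infty$. With $D=t\,d/dt$ it satisfies
$$|D\sigma|\le\sigma/4,\qquad|D^2\sigma|\le\sigma/16,\qquad g(t)\le t\sigma(t)^2\ \text{ for }t\ge1.\tag{5.3}$$

The relation $r=1/(t\sigma(t))$ defines a decreasing diffeomorphism of $(0,\infty)$, because $d\log r/d\log t\in[-\frac54,-\frac34]$. As functions of $r$, let $\theta=\sigma(t)$ and $h=1/t=r\theta$. Below, $c$ and $C$ are positive constants independent of $r$. From (5.3) we obtain
$$|r\theta'|\le\theta/3,\qquad|h'|\le C\theta,\qquad|h''|\le C\theta/r.$$
Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\int_0^r\theta(s)\,ds/s$, which is finite. Then $\psi(r)=o(r)$, $\psi''=\theta/r$ and $\psi'\ge c\theta$. Hence the Hessian of $\psi(|z|)$ is at least $c(\theta/r)I$ at $|z|=r$.

Write $z_j$ and $\xi_j$ for coordinates in the basis $e_1,\dots,e_n$. Put $H(z)=h(|z|)$ and $G_j=\sqrt{z_j^2+H^2}$. At $|z|=r>0$,
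$$\langle\nabla^2G_j\,\xi,\xi\rangle=\frac{(H\xi_j-z_j\langle\nabla H,\xi\rangle)^2}{G_j^3}+\frac H{G_j}\langle\nabla^2H\,\xi,\xi\rangle\le\frac{2H^2}{G_j^3}\xi_j^2+C\frac\theta r|\xi|^2.$$
Choose $i$ with $|z_i|\ge cr$. Then $H^2/G_i^3\le H/G_i^2\le C\theta/r$. For $j\ne i$ we have $H^2/G_j^3\le1/H=t$ and $|\xi_j|\le C|Q_{e_i}\xi|$. So there is $C_1\ge1$ such that, for every $L>0$, the function $\Phi=\sum_jG_j-L\psi(|\cdot|)$ satisfies
$$\nabla^2\Phi(z)\preceq C_1t\,Q_{e_i}-(cL-C_1)\frac\theta r\,I.$$

Now $\theta/r=t\sigma(t)^2$, and (5.3) gives $g(C_1t)\le C_1^{3/2}t\sigma(t)^2$ for $t\ge1$. Fix $L$ with $cL-C_1\ge C_1^{3/2}$. For small $z\neq0$ we then have
$$\nabla^2\Phi(z)\preceq C_1t\,Q_{e_i}-g(C_1t)P_{e_i}.$$
The right side is not in $F$, since $g>g_{e_i}$, so neither is the left side. Also, $\Phi$ is comparable to $|z|$ near $0$, because $\theta$ is bounded and $\psi(r)=o(r)$. Proposition 5.1(a) completes the proof. $\square$

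The square root cannot be improved, for any rate of growth.

**Theorem 5.4.** *Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. The constraint*
$$F_\gamma=\{A\mid A_{ii}\ge-\gamma(\lambda_+(A))\text{ for }i=1,\dots,n\}$$
*is regular if and only if $\int_1^\infty\sqrt{\gamma(t)}\,t^{-3/2}dt<\infty$. When the integral diverges, $\Lambda^1(F_\gamma)=\infty$.*

**Proof.** For the standard basis we have $g_{e_i}=\gamma$, so sufficiency follows from Theorem 5.3. Suppose the integral diverges.

Fix a smooth function $\beta:[0,\infty)\to[0,2]$ such that $\beta(s)=s$ on $[0,1]$, $\beta\ge1$ on $[1,2]$, $\beta$ is convex on $[2,\infty)$, and $\beta=0$ on $[4,\infty)$. Let $B=\max|\beta''|$ and $\varepsilon=1/24$, and put
$$t_k=4^k,\qquad d_k=\frac{2\varepsilon}{t_k},\qquad r_k=\varepsilon\sqrt{\frac{2B}{t_k\gamma(t_k)}}.$$
We use only $k\ge k_0$, where $k_0$ is so large that $\gamma(t_k)>0$ and $d_k,r_k\le1/20$. Then $r_{k+1}\le r_k/2$. By the monotonicity of $\gamma$ and the divergence of the integral,
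$$\sum_k\frac{d_k}{r_k}=\sum_k\sqrt{\frac{2\gamma(t_k)}{Bt_k}}=\infty.\tag{5.4}$$

For $m\ge k_0$ and $a,y\ge0$ define the $\mathcal C^{1,1}$ function
$$W(a,y)=y+\varepsilon\sum_{k=k_0}^md_k\,\beta(a/r_k)\,(1-y/d_k)_+^2.$$
We have $\sum_k\beta(a/r_k)\le6$: the terms with $r_k\ge a$ total at most $2$, and at most two other terms are nonzero. Therefore $W_y\ge\frac12$. Away from the levels $y=d_k$,
$$W_{yy}=\sum_{d_k>y}t_k\,\beta(a/r_k)\ge0.$$
The $k$th term of $W_{aa}$ can be negative only if $r_k<a<2r_k$ and $y<d_k$, and this happens for at most one $k$. Hence wherever $W_{aa}<0$ there is $k\le m$ with
$$W_{aa}\ge-\varepsilon Bd_k/r_k^2=-\gamma(t_k),\qquad W_{yy}\ge t_k.\tag{5.5}$$

Write $x=(x_1,x')$, take $0<\rho<\min\{r_m,d_m\}$, and put
$$u(x)=W\big(\zeta(x_1),\nu_\rho(|x'|)\big),\qquad\zeta(s)=\tfrac12\big(s+\nu_\rho(|s|)\big).$$
Here $\zeta$ is convex, nonnegative, and equal to $s_+$ for $|s|\ge\rho$. The function $u$ is locally $\mathcal C^{1,1}$. It is convex in $x'$, because $W$ is convex and increasing in $y$. So only $\partial_{11}u$ needs to be checked.

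For $x_1<r_m$ we have $\partial_{11}u\ge0$, since $W$ is affine and nondecreasing in $a\in[0,r_m]$. For $x_1>r_m$ we have $\partial_{11}u=W_{aa}$. At almost every point where this is negative, take $k$ from (5.5).

- If $|x'|>\rho$, the radial direction in $x'$ gives $\lambda_+(\nabla^2u)\ge W_{yy}\ge t_k$.
- If $|x'|<\rho$, then $\lambda_+(\nabla^2u)\ge W_y/\rho\ge1/(2d_m)\ge t_k$.

Thus $\nabla^2u\in F_\gamma$ almost everywhere, and $u$ is $F_\gamma$-convex by (P3).

On $\frac12<|x|<1$ we have $u=\nu_\rho(|x'|)$, so (5.1) holds with $C_0=2$. On the other hand,
$$\partial_1u(0)\ge\frac\varepsilon8\sum_{k=k_0}^m\frac{d_k}{r_k},$$
which is unbounded in $m$ by (5.4). Proposition 5.1(b) applies with $T=1$. $\square$

For example, let $\gamma(t)=t/(\log t)^\alpha$ for large $t$. The bound $-\gamma(\lambda_+)$ on the least eigenvalue is regular exactly when $\alpha>1$. The same bound on the diagonal entries is regular exactly when $\alpha>2$.

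Such classes reach beyond semiconvexity and separate convexity. Already for $\gamma(t)=\sqrt t$, both contain the function $|x|-|x|^{3/2}$ near the origin, and this function is not semiconvex along any line through the origin.

For cones and for semialgebraic sets, no integral is needed.

**Theorem 5.5.** *Let $F$ be a constraint that is a cone or is semialgebraic, and let $E$ be the set of unit vectors $e$ with $g_e(t)=o(t)$ as $t\to\infty$. Then $F$ is regular if and only if $E$ spans $\mathbb R^n$. If $E$ does not span, then $\Lambda^1(F)=\infty$.*

**Proof.** We use three facts about semialgebraic objects [21]. A bounded semialgebraic function of $t$ has a limit at infinity. A semialgebraic function that is $o(t)$ is $O(t^{1-\alpha})$ for some $\alpha>0$. A semialgebraic family of nonempty sets has a semialgebraic selection.

Let $e\in E$. For a cone, $g_e(t)=tg_e(1)$ when $t>0$, so $g_e=0$. For semialgebraic $F$, $g_e(t)=O(t^{1-\alpha})$. If $E$ spans, regularity therefore follows from Theorem 5.3.

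Suppose now that a unit vector $\ell$ is orthogonal to $E$. Fix $N\ge1$, and let $\Omega$ be the set of unit vectors $\omega$ with $\langle\ell,\omega\rangle\ge1/(2N)$. We claim that there are $\varepsilon>0$ and $T\ge1$ with
$$g_\omega(t)\ge\varepsilon t\quad\text{for }\omega\in\Omega,\ t\ge T/2.\tag{5.6}$$

If not, there are $\omega(t)\in\Omega$ converging to some $e\in\Omega$ as $t\to\infty$, with $g_{\omega(t)}(t)/t\to0$. For a cone, take a convergent sequence $\omega_j$ with $g_{\omega_j}(1)\to0$ and let $\omega(t)=\omega_j$ on $[j,j+1)$. In the semialgebraic case, the function $\mu(t)=\inf_{\omega\in\Omega}\min\{1,g_\omega(t)/t\}$ has lower limit $0$, hence limit $0$. We then take a semialgebraic selection that attains this infimum to within $1/t$.

For any $\eta>0$ and all large $t$,
$$\tfrac12Q_e-\eta P_e\preceq Q_{\omega(t)}-\tfrac\eta2P_{\omega(t)},$$
and $t$ times the right side is not in $F$. Hence $g_e(t/2)\le\eta t$ for large $t$. So $e\in E\cap\Omega$, which is impossible. This proves (5.6).

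Choose $0<\delta\le\min\{1/(30N^2),\ \varepsilon/(18N)\}$ and let $\theta(s)=(1+s)_+^3$. For $x=r\omega$ with $0<r<1$ and $|\omega|=1$, define
$$u(x)=(1+\theta)r+N(1-\theta)\langle\ell,x\rangle,$$
where $\theta$ and its derivatives are evaluated at $\delta\log r$. Put
$$a=\langle\ell,\omega\rangle,\qquad\ell'=Q_\omega\ell,\qquad p=\delta\theta',\qquad q=\delta\theta'+\delta^2\theta''.$$
Then $0\le p\le3\delta$ and $p\le q\le9\delta$. Differentiation gives
$$r\nabla^2u=\big(1+\theta+p(1-Na)\big)Q_\omega+q(1-Na)P_\omega-Np\,(\omega\otimes\ell'+\ell'\otimes\omega).$$
The last term is at least $-\frac q4P_\omega-4N^2p\,Q_\omega$. Since $5N^2p\le\frac12$, we obtain
$$r\nabla^2u\succeq\tfrac12Q_\omega+q\big(\tfrac34-Na\big)P_\omega.\tag{5.7}$$

If $\omega\notin\Omega$, the right side is positive semidefinite. If $\omega\in\Omega$, it is at least $\frac12(Q_\omega-\varepsilon P_\omega)$, and (5.6) applies with $t=T/(2r)$. In both cases $T\nabla^2u\in F$.

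Near the origin $u=r+N\langle\ell,x\rangle$. Replace $r$ there by $\nu_\rho(r)$ with $\rho$ small. Then $Tu$ is $F$-convex on $U$ and $\nabla u(0)=N\ell$. Because $N\delta\le1$, the formula for $u$ and (5.7) give (5.1) with an absolute constant. Proposition 5.1(b) completes the proof. $\square$

**Corollary 5.6.** *Let the constraint $F$ be a cone, convex or not. The expansions (2.1) and (2.2) hold at the same points for every locally Lipschitz $F$-convex function if and only if there is a basis $e_1,\dots,e_n$ such that*
$$\langle Ae_i,e_i\rangle\ge0\quad\text{for all }A\in F\text{ and all }i.$$
*If there is no such basis, some $F$-convex function of class $\mathcal C^1$ on $U$ has (2.1) almost everywhere and a nowhere differentiable gradient.*

**Proof.** For a cone, $e\in E$ means $g_e=0$. This certainly holds if $\langle Ae,e\rangle\ge0$ for all $A\in F$. If instead some $A\in F$ has $\langle Ae,e\rangle=-2s<0$, then $A\preceq tQ_e-sP_e$ for large $t$, so $g_e(t)\ge s$. Now combine Theorems 5.5, 2.1 and 3.3. $\square$

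Among conical constraints, then, separate convexity in some basis is exactly what Rockafellar's theorem requires. Rank-one convexity passes this test.

The cone of $k$-convexity, where the first $k$ elementary symmetric functions of the eigenvalues are nonnegative, fails the test for every $k<n$, because it contains $Q_e-sP_e$ for all $e$ and small $s>0$. For $n/2<k<n$, every $k$-convex function has Alexandrov's expansion almost everywhere by [9], yet Corollary 5.6 provides one of class $\mathcal C^1$ that has Mignot's expansion nowhere.
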